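\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Random Signs Achieve the Optimal Sample Complexity\\ for Stable Matrix Recovery}
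\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every $n\times n$ matrix of rank at most $r\le n/2$ is determined by $4nr-4r^2$ generic linear measurements. For random measurements, the known proofs of this count require a continuous distribution. We show that measurement matrices with independent $\pm1$ entries achieve exactly the same count. For all large $n$ and every $r\le n/2$, recovery from $m=4nr-4r^2$ such measurements is uniformly stable with probability $1-e^{-cm}$. For $r\le cn$, we prove the same for every subgaussian distribution, bound the noise amplification, and show that $2nr-r^2+1$ measurements stably recover any fixed matrix. For general constraint sets with small covering numbers, discreteness costs only an additive number of measurements. The proofs combine Littlewood--Offord theory with the equidistribution of large low-rank matrices modulo the integer lattice.
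\end{abstract}

\section{Introduction}

A matrix of low rank can be recovered from far fewer linear measurements than it has entries. In theory the measurement matrices are often Gaussian. In practice one prefers entries $\pm1$, which take one bit to store and can be applied with switches or mirrors.

For generic measurements, the sample complexity of unique recovery is known exactly. Eldar, Needell and Plan \cite{ENP} showed that $4nr-4r^2$ Gaussian measurements determine all $n\times n$ matrices of rank at most $r\le n/2$, and that $2nr-r^2+1$ determine a fixed one. Xu \cite{Xu} proved that, for infinitely many $(n,r)$, no choice of real measurements improves the first count. Riegler et al.\ \cite{RSB} treated sets of small Minkowski dimension.

Li, Lee and Bresler \cite{LLB} showed that essentially the same counts give stability against noise. Their covering argument assumes that $\ip{A,X}$ falls in $[-\delta,\delta]$ with probability $O(\delta)$, for every unit-norm $X$ and every $\delta>0$. This fails for every discrete distribution. A random sign matrix is orthogonal to $e_1(e_1-e_2)^T$ with probability $1/2$. The existing guarantees for signs come from the restricted isometry property \cite{CP} or from universality laws \cite{OT,ASH}. The former loses a constant factor, and the latter describe thresholds only to leading order.

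The difficulty is already present without a rank constraint. Then the problem is to show that a square sign matrix is invertible, which was done by Koml\'os \cite{Kom}, and with exponentially small failure probability by Kahn, Koml\'os and Szemer\'edi \cite{KKS}. Among nonlinear versions, Kozma and Zeitouni \cite{KZ} studied common roots of sign polynomials of large degree, and Nguyen \cite{Ng} studied the conditioning of random polynomial systems. Ferber et al.\ \cite{FSSZ} treated sparse vectors when the number of measurements exceeds the generic count by a constant factor. To our knowledge, the exact count for low-rank matrices has not been considered for any discrete distribution.

In this paper we ask how many extra measurements it costs to replace generic measurement matrices by random signs. For uniform recovery of large low-rank matrices the answer is none. Our contributions are: (i) for general constraint sets and subgaussian entries, we bound the cost by an additive term; (ii) for rank $r\le cn$, we remove this term for both uniform and single point stability; (iii) for signs, we remove it for uniform stability at every rank.

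We use the least common denominator and its level sets from Rudelson and Vershynin \cite{RV}, in the logarithmic form of \cite{Ver}. From Tikhomirov \cite{Tik} we take the idea of counting badly behaved vectors by drawing one at random. In those works the vector has as many free parameters as coordinates, whereas most entries of a low-rank matrix are determined by the others. Our main observation is that a large multiple of a random low-rank matrix nevertheless behaves, modulo the integers, as if all its entries were independent.

\section{Problem Statement}

\subsection{Notations}
Throughout, $n_1\le n_2$ and $N=n_1n_2$. We identify $\bbR^{n_1\times n_2}$ with $\bbR^N$, and integer matrices with $\bbZ^N$. We write $\nF{\cdot}$ for the Frobenius norm, $\nt{\cdot}$ for the Euclidean or spectral norm, and $s_1(X)\ge s_2(X)\ge\cdots$ for singular values. Distances and balls refer to $\nF{\cdot}$. The covering number $\calN(S,\rho)$ is the least number of balls of radius $\rho$ that cover $S$. The Gaussian width of $T$ is $w(T)=\bbE\sup_{X\in T}|\ip{G,X}|$, where $G$ is standard Gaussian. Let
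\[
\calM_k=\{X:\rank X\le k\},\qquad S_k=\{X\in\calM_k:\nF X=1\},\qquad d_k=k(n_1+n_2-k).
\]
For $k\le n_1$, the dimension of $\calM_k$ is $d_k$, and $kn_2\le d_k\le 2kn_2$.

\subsection{Matrix Recovery}
We observe $y=\calA(X_0)+e$, where $X_0$ lies in a known constraint set $\Omega$ and
\[
\calA(X)=m^{-1/2}\bigl[\ip{A_1,X},\dots,\ip{A_m,X}\bigr]^T.
\]
We always make the following assumption.
\begin{enumerate}
\item[(A1)] The entries of $A_1,\dots,A_m$ are independent copies of a random variable $\xi$ with $\bbE\xi=0$, $\bbE\xi^2=1$ and $\bbE\exp(\xi^2/K^2)\le2$.
\end{enumerate}
We speak of \emph{sign measurements} when $\xi=\pm1$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{Stability}
\begin{definition}
Recovery on $\Omega$ is \emph{uniformly stable} with amplification $\lambda<\infty$ if
\[
\nF{X-X_0}\le\lambda\nt{\calA(X)-\calA(X_0)}\qquad\text{for all }X,X_0\in\Omega.
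\]
We have \emph{single point stability} at a fixed $X_0\in\Omega$ if this holds for all $X\in\Omega$.
\end{definition}
These are the two notions of \cite{LLB}, with an error that is linear in the noise. Either one implies that a least squares estimate over $\Omega$ is within $2\lambda\nt e$ of $X_0$. Define
\[
\sigma(S)=\inf_{X\in S}\nt{\calA(X)}.
\]
Recovery on $\calM_r$ is uniformly stable with amplification $1/\sigma(S_{2r})$ whenever $\sigma(S_{2r})>0$. By compactness, $\sigma(S_k)>0$ if and only if $\ker\calA\cap\calM_k=\{0\}$.

\section{Covering Numbers and the Integer Lattice}\label{sec:cover}

A discrete measurement $\ip{A,X}$ can be too concentrated only if multiples of $X$ come unusually close to $\bbZ^N$. This section shows that few low-rank matrices have that property. The proofs are in Appendix \ref{app:cover}.

\subsection{Bounds on Covering Numbers}
Let $Y=GH/\sqrt{kN}$, where $G\in\bbR^{n_1\times k}$ and $H\in\bbR^{k\times n_2}$ are independent standard Gaussian matrices.

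\begin{proposition}\label{pro:model}
Let $1\le k\le n_1$, $n_2\ge2$ and $0<\rho\le1$. Then $\bbP[\nF{Y-X}\le\rho]\ge(c\rho)^{d_k}$ for every $X\in\calM_k$ with $\nF X\le1$. Moreover, $\calN(S_k,\rho)\le(C/\rho)^{d_k-1}$.
\end{proposition}

For single point stability we need the rescaled secants through $X_0\in\calM_k$. For $0<\kappa\le1$, let
\[
\Sigma_\kappa(X_0)=\Bigl\{\frac{X-X_0}{\eta}:\ X\in\calM_k,\ \ \eta\in2^{\bbZ},\ \ \frac\eta2<\nF{X-X_0}\le\eta,\ \ \eta\ge\kappa\, s_k(X_0)\Bigr\}.
\]
Note that $S_k\subset\Sigma_\kappa(0)$.

\begin{proposition}\label{pro:small}
Let $1\le k\le n_1/8$, $n_2\ge32$ and $X_0\in\calM_k$.
\begin{enumerate}
\item $\calN(\Sigma_\kappa(X_0),\rho)\le(C/\rho)^{d_k}$ for $e^{-N}\le\rho\le1$.
\item If $1\le\alpha\le\theta$ and $\kappa\theta\ge N^2$, then $\Sigma'=\{X\in\Sigma_\kappa(X_0):\dist(\theta X,\bbZ^N)\le\alpha\}$ satisfies
\[
\calN\Bigl(\Sigma',\frac\alpha\theta\Bigr)\le\Bigl(\frac{C\theta}{\alpha}\Bigr)^{d_k}\,\theta\, e^{C\alpha^2}\Bigl[e^{-N/20}+\Bigl(\frac{N^2}{\kappa\theta}\Bigr)^{n_1/8}\Bigr].
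\]
\end{enumerate}
\end{proposition}

\subsection{Alternative Bounds for Large Ranks}
When $k$ is comparable to $n_1$, the gain $e^{-N/20}$ no longer pays for the factor $C^{d_k}$. We then use two other estimates. Define
\[
f(x)=\frac{3+\cos2\pi x}{4},\qquad\psi(X)=\prod_{i,j}f(X^{(i,j)}).
\]
The first estimate says that $\psi$ is summable along an exponentially long range of multiples of $Y$, except with superexponentially small probability.

\begin{proposition}\label{pro:large}
For all $M\ge1$ and $\beta>0$ there exists $k_0$ such that, for $k_0\le k\le n_1$,
\[
\bbP\Bigl[\sum_{\theta\in\bbZ\cap[e^{\beta N},\,2e^{N/4}]}\psi(\theta Y)^{0.9}\ge\frac1N\Bigr]\le e^{-MN}.
\]
\end{proposition}

The second replaces a covering number by a degree. What matters is that $0.22<1/4$.

\begin{proposition}\label{pro:degree}
For $1\le k\le n_1$, the variety of complex $n_1\times n_2$ matrices of rank at most $k$ has degree at most $e^{0.22N}$.
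\end{proposition}

\section{Main Results}

We give three results, from the most general to the most exact. The central one is Theorem \ref{thm:sign}. Table \ref{tab:sc} summarizes the low-rank case.

\subsection{General Constraint Sets}
Let $S$ be a set of unit-norm matrices. For uniform stability on $\Omega$, one takes the normalized differences of elements of $\Omega$. We assume the following, with $1\le d\le N$ and $\Lambda,\omega\ge2$.
\begin{enumerate}
\item[(A2)] $\calN(S,\rho)\le(\Lambda/\rho)^d$ for $e^{-N}\le\rho\le1$.
\item[(A3)] The set $\{(X-X')/\nF{X-X'}:X,X'\in S,\ X\neq X'\}$ has Gaussian width at most $\omega\sqrt d$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Assume (A1)--(A3), and let $\Delta=C\Lambda^2\omega^4\log^2(\Lambda\omega)\log(eN/d)$. If $d\ge\Delta$ and $m\ge d+\Delta$, then with probability at least $1-e^{-cm}$,
\[
\sigma(S)\ge(\Lambda\omega)^{-Cm/(m-d)}.
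\]
\end{theorem}

The exponent of $\Lambda$ in $\Delta$ cannot be lowered. Indeed, $d$-sparse unit vectors have $\Lambda=3eN/d$ and $\omega\le C\sqrt{\log\Lambda}$. By \cite{FSSZ}, if $d=(1-\delta)m$ and $N\ge m^{1+1/(2-2\delta)+o(1)}$, then an $m\times N$ sign matrix has $d$ dependent columns with high probability. For small fixed $\delta$, this rules out any fixed exponent below $2$.

\subsection{Low-Rank Matrices and Subgaussian Measurements}

\begin{theorem}\label{thm:small}
Assume (A1), and let $1\le r\le cn_1$.
\begin{enumerate}
\item If $m\ge d_{2r}$, then with probability at least $1-e^{-cm}$, recovery on $\calM_r$ is uniformly stable with amplification $C^{m/(m-d_{2r}+1)}$.
\item Fix any $X_0\in\calM_r$. If $m\ge d_r+1$, then with probability at least $1-\exp(-cd_r/\log(en_1/r))$, we have single point stability at $X_0$ with amplification $C^{m/(m-d_r)}$.
\end{enumerate}
\end{theorem}

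The matrix $X_0$ may be sparse, integer-valued or ill-conditioned. Oversampling by any fixed factor larger than one makes the amplification independent of the dimensions.

If $r>cn_1$, then $S_{2r}$ satisfies (A2) and (A3) with $d=d_{2r}-1$ and with $\Lambda,\omega,N/d\le C$, by Proposition \ref{pro:model} and \eqref{eq:width} below. So the two theorems together give the following.

\begin{corollary}\label{cor:all}
Assume (A1), $n_2\ge C$ and $1\le r\le n_1/2$. If $m\ge d_{2r}+C$, then the conclusion of Theorem \ref{thm:small}(1) holds.
\end{corollary}

\subsection{Sign Measurements}

\begin{theorem}\label{thm:sign}
There are absolute constants $n_0,c>0$ such that the following holds for sign measurements. If $n_1\ge n_0$, $1\le k\le n_1$ and $m\ge d_k$, then
\[
\bbP\bigl[\ker\calA\cap\calM_k\neq\{0\}\bigr]\le e^{-cm}.
\]
In particular, for every $r\le n_1/2$, recovery on $\calM_r$ from $m\ge2r(n_1+n_2-2r)$ sign measurements is uniformly stable with probability at least $1-e^{-cm}$.
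\end{theorem}

The count $d_k$ is exactly the generic one. If $m<d_k$, some operator vanishes at a matrix of rank $k$ and is surjective on the tangent space there. By the implicit function theorem, all nearby operators also vanish at a matrix of rank $k$. Moreover, if $n_1=n_2=2^j+r\ge2r$ or $n_1=n_2=2r+1$, then no family of fewer than $d_{2r}$ real matrices is injective on $\calM_r$ \cite[Theorem 3.1]{Xu}. For these sizes, one measurement takes the probability of success from $0$ to $1-e^{-cm}$.

The failure probability has the right order. Two given entries in the same row agree in all the $A_j$ with probability $2^{-m}$, and then $\ker\calA$ contains a matrix of rank one. The case $k=n_1$ is the exponential bound of \cite{KKS} for $N\times N$ sign matrices.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Entries & Rank & Stability & Sample complexity\\
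\hline
subgaussian & $r\le cn_1$ & single point & $m\ge r(n_1+n_2-r)+1$\\
subgaussian & $r\le cn_1$ & uniform & $m\ge2r(n_1+n_2-2r)$\\
subgaussian & $r\le n_1/2$ & uniform & $m\ge2r(n_1+n_2-2r)+C$\\
signs & $r\le n_1/2$ & uniform & $m\ge2r(n_1+n_2-2r)$\\
\hline
\end{tabular}
\caption{Sample complexities for low-rank matrices when $n_1$ is large.}
\label{tab:sc}
\end{table}

\section{Proofs of Main Results}

\subsection{Proof for General Constraint Sets}
In this subsection, $S$ is any subset of $\{X:1/2\le\nF X\le1\}$. For $W\ge2$, let $\calE$ be the event that $\calA$ is $W$-Lipschitz on $S$. The matrix deviation inequality \cite{LMPV} gives, for any set $T$ of unit-norm matrices,
\begin{equation}\label{eq:dev}
\sup_{X\in T}\nt{\calA(X)}\le C\bigl(1+w(T)/\sqrt m\bigr)\quad\text{with probability at least }1-2e^{-m}.
\end{equation}
For low-rank matrices we combine this with
\begin{equation}\label{eq:width}
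w(S_k)\le\sqrt k\,(\sqrt{n_1}+\sqrt{n_2})\le2\sqrt{kn_2}.
\end{equation}

Let $Q(X,\rho)=\sup_v\bbP[|\ip{A_1,X}-v|\le\rho]$ and $\phi_X(s)=|\bbE\exp(i\pi s\ip{A_1,X})|$. Esseen's inequality \cite{Ess} gives
\begin{equation}\label{eq:esseen}
Q(X,\rho)\le C\rho\int_0^{1/\rho}\phi_X(s)\,ds.
\end{equation}
The next two lemmas are standard in substance \cite{RV,Ver}. We prove them in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:lcd}
There are $b_0,b\ge1$ depending only on $K$, with $b=1$ for signs, such that the following holds. For $L\ge3$, define the least common denominator
\[
D(X)=\inf\bigl\{\theta\ge L:\dist(\theta X,\bbZ^N)<b_0\sqrt{\log\theta}\bigr\}.
\]
Then $\int_0^{D(X)/b}\phi_X\le3L$, and $Q(X,\rho)\le CL\rho$ for every $\rho>0$ with $\rho\ge1/D(X)$.
\end{lemma}

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item There is $c_1\in(0,1)$ such that $\bbP[\nt{\calA(X)}\le c_1]\le e^{-c_1m}$ whenever $\nF X\ge1/2$.
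\item If $S'\subset S$ and $Q(X,\rho)\le B\rho$ for all $X\in S'$, then
\[
\bbP\bigl[\calE,\ \exists X\in S':\nt{\calA(X)}\le\rho\bigr]\le\calN(S',\rho)\,(CBW\rho)^m.
\]
\end{enumerate}
\end{lemma}

For a large constant $C_0$ and a small constant $c_0\le1/4$, set
\begin{equation}\label{eq:param}
\ell=\log\frac{eN}d,\qquad L=C_0W\sqrt{\log W},\qquad D_*=\exp\Bigl(\frac{c_0\,d}{\ell\,(\Lambda LW)^2}\Bigr).
\end{equation}
For $D\in\{L,2L,4L,\dots\}$, define
\[
S(D)=\{X\in S:D\le D(X)<2D\},\qquad\alpha=\alpha(D)=b_0\sqrt{\log2D}+1.
\]
Rounding $\theta$ up and using Lemma \ref{lem:lcd}, we see that every $X\in S(D)$ satisfies
\begin{equation}\label{eq:level}
\dist(\theta X,\bbZ^N)\le\alpha\ \text{ for some integer }\theta\in[D,3D],\qquad Q(X,\alpha/D)\le CL\alpha/D.
\end{equation}

\begin{proposition}\label{pro:structure}
Assume (A2) and $m\ge d\ge C\ell$. Then
\[
\bbP\bigl[\calE,\ \exists X\in S:\ D(X)<D_*,\ \nt{\calA(X)}\le1/D(X)\bigr]\le e^{-cm}.
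\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:lattice}, there is a radius $R=c\sqrt{d/\ell}$ such that every ball of radius $4R$ contains at most $e^{c_1d/2}$ lattice points. Since $d\ge C\ell$, we may assume that $d$ is large and $R\ge3$. For a level $D<D_*$, definition \eqref{eq:param} gives
\begin{equation}\label{eq:alpha}
\alpha\le C\sqrt{c_0}\,\frac{R}{\Lambda LW}\le R.
\end{equation}
Let $P_D$ be the probability that $\calE$ holds and $\nt{\calA(X)}\le1/D$ for some $X\in S(D)$. By \eqref{eq:level}, each $X\in S(D)$ is within $\alpha/D$ of a point $Z/\theta$, where $Z\in\bbZ^N$ and $\theta\in[D,3D]$ is an integer.

Suppose first that $D\le R$. Then $\nF Z\le4R$, so $\calN(S(D),\alpha/D)\le3De^{c_1d/2}$. Fix a point of $S(D)$ in each ball of a minimal cover. On the event in question, one of these points $X'$ satisfies
\[
\nt{\calA(X')}\le3W\alpha/D\le CW\sqrt{\log L}/L\le c_1,
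\]
provided that $C_0$ is large. Lemma \ref{lem:net}(1) gives $P_D\le3De^{-c_1m/2}$.

Suppose next that $R<D<D_*$. By (A2), each $\theta S$ is covered by $(3\Lambda D/R)^d$ balls of radius $R$. The point $Z$ lies within $2R$ of one of their centers. Hence $\calN(S(D),\alpha/D)\le3D(3e\Lambda D/R)^d$. By Lemma \ref{lem:net}(2), \eqref{eq:level} and $m\ge d$,
\[
P_D\le3D\Bigl(\frac{3e\Lambda D}R\Bigr)^m\Bigl(\frac{CLW\alpha}D\Bigr)^m\le3De^{-3m},
\]
where the last step uses \eqref{eq:alpha} with $c_0$ small.

The sum over all levels is at most $6Re^{-c_1m/2}+6D_*e^{-3m}\le e^{-cm}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By (A3) and \eqref{eq:dev}, $\calE$ holds with $W=C\omega$, except with probability $2e^{-m}$. Let
\begin{equation}\label{eq:t}
t=(\Lambda W)^{-C_1m/(m-d)}.
\end{equation}
If $C_1$ is large and $t\ge e^{-N}$, then Lemmas \ref{lem:lcd} and \ref{lem:net}(2) give
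\begin{equation}\label{eq:generic}
\bbP\bigl[\calE,\ \exists X\in S:\ D(X)\ge1/t,\ \nt{\calA(X)}\le t\bigr]\le(\Lambda/t)^d(CLWt)^m\le e^{-m}.
\end{equation}
Since $m/(m-d)\le2d/\Delta$, the choice of $\Delta$ ensures $1/t\le D_*\le e^N$. So \eqref{eq:generic} applies, and Proposition \ref{pro:structure} handles all $X$ with $D(X)<1/t$.
\end{proof}

\subsection{Proof for Low-Rank Matrices and Subgaussian Measurements}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $k/n_1$ be at most a small constant, which we choose last. In particular, $n_1$ is large. We treat two settings together, with $m>d$ in both:
\begin{enumerate}
\item[(a)] $S=S_k$ and $d=d_k-1$;
\item[(b)] $k=r$, $S=\Sigma_\kappa(X_0)$ and $d=d_r$.
\end{enumerate}
By Propositions \ref{pro:model} and \ref{pro:small}(1), (A2) holds with a constant $\Lambda$ that does not depend on $\kappa$. By \eqref{eq:dev} and \eqref{eq:width}, there is a constant $W$ such that
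\begin{equation}\label{eq:upper}
\nt{\calA(X)}\le W\nF X\qquad\text{for all }X\in\calM_{3k},
\end{equation}
except with probability $2e^{-m}$. This implies $\calE$. Since $d\ge kn_2$, we have $\ell\le\log(en_1/k)$ and
\[
\log D_*=cd/\ell\ge100\log N.
\]
We take $\kappa=D_*^{-1/2}$. Define $t$ by \eqref{eq:t}. As $m/(m-d)\le2d$, we have $1/t\le e^{Cd}\le e^N$.

\emph{Step 1: $\sigma(S)\ge t$ with probability at least $1-e^{-cm}$.}
In view of \eqref{eq:generic} and Proposition \ref{pro:structure}, only the levels $D_*/2\le D<1/t$ remain. For these levels and $\theta\ge D$, we have $N^2/(\kappa\theta)\le D^{-1/4}$ and $e^{C\alpha^2}\le D^C$. Apply Proposition \ref{pro:small}(2) to each integer $\theta\in[D,3D]$. By \eqref{eq:level} and $d_k\le d+1$,
\[
\calN(S(D),\alpha/D)\le(CD/\alpha)^d\,D^C\bigl[e^{-N/20}+D^{-n_1/32}\bigr].
\]
Lemma \ref{lem:net}(2) multiplies this by $(C\alpha/D)^m$, where $C\alpha/D\le1/e$. Since $t\le\alpha/D$, these levels contribute a probability of at most
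\[
e^{-m}\sum_DC^dD^C\bigl[e^{-N/20}+D^{-n_1/32}\bigr]\le e^{-m}\bigl[e^{Cd-N/20}+e^{Cd-cdn_1/\ell}\bigr]\le2e^{-m}.
\]
The last step holds because $N/d\ge n_1/(2k)$ and $n_1/\ell\ge n_1/\log(en_1)$ are both large. Setting (a) with $k=2r$ now proves part 1.

\emph{Step 2: the tangent space.}
For part 2, Step 1 covers every $X\in\calM_r$ except those with $\varepsilon:=\nF{X-X_0}<\kappa s_r(X_0)$. So we may assume that $X_0$ has rank $r$. Let $\calT\subset\calM_{2r}$ be the tangent space of $\calM_r$ at $X_0$, which has dimension $d$. Let $\tau$ be the minimum of $\nt{\calA(\cdot)}$ on its unit sphere. We claim that
\begin{equation}\label{eq:tau}
\tau\ge\max\bigl\{D_*^{-1/4},\,e^{-Cm/(m-d)}\bigr\}\quad\text{with probability at least }1-e^{-cd/\ell}.
\end{equation}

If $m-d\ge C_2\ell$ for a large constant $C_2$, then Theorem \ref{thm:general} gives $\tau\ge e^{-Cm/(m-d)}\ge D_*^{-1/4}$.

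If $m-d<C_2\ell$, then $m\le2d$ and $D_*^{-1/4}\ge e^{-Cm/(m-d)}$. For $j\le d$, choose a unit $X_j\in\calT$ that is orthogonal to all $A_i$ with $i\le d$, $i\ne j$, and depends only on these. The least singular value of a $d\times d$ matrix is at least $d^{-1/2}$ times the least distance from a row to the span of the other rows. Hence
\[
\tau\ge(md)^{-1/2}\min_{j\le d}|\ip{A_j,X_j}|.
\]
The unit sphere of $\calT$ satisfies (A2) with exponent $d-1$. We may assume that $\Lambda$ and $W$ were chosen to serve also for this sphere and $d-1$ measurements. Proposition \ref{pro:structure} then gives $D(X_j)\ge D_*^{1/2}$, except with probability $e^{-cd}$. Given such an $X_j$, Lemma \ref{lem:lcd} shows that $|\ip{A_j,X_j}|\le D_*^{-1/8}$ has probability at most $CD_*^{-1/8}$. A union bound over $j$ and $D_*\ge N^{100}$ prove \eqref{eq:tau}.

\emph{Step 3: matrices close to $X_0$.}
In singular bases, $X_0$ consists of an invertible $r\times r$ block $B$ padded with zeros. If $X\in\calM_r$ and $\varepsilon<\kappa s_r(X_0)$, the Schur complement of that block in $X$ vanishes, so
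\[
X-X_0=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{21}(B+E_{11})^{-1}E_{12}\end{bmatrix}.
\]
The lower right block has rank at most $r$ and Frobenius norm at most $2\varepsilon^2/s_r(X_0)\le2\kappa\varepsilon$. The other three blocks form an element of $\calT$. By \eqref{eq:upper} and \eqref{eq:tau},
\[
\nt{\calA(X-X_0)}\ge(\tau/2-2W\kappa)\varepsilon\ge\tau\varepsilon/4.
\]
This proves part 2.
\end{proof}

\subsection{Proof for Sign Measurements}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
By splitting the measurements into $\lfloor m/d_k\rfloor$ independent groups, we may assume $m=d_k$. Step 1 of the preceding proof, in setting (a), covers $k\le cn_1$. So let $k>cn_1$, $S=S_k$ and $d=m=d_k\ge cN$. Then $\Lambda$, $W$, $L$ and $\ell$ are bounded by absolute constants, and $\bbP[\calE]\ge1-2e^{-m}$. Also $e^{\beta N}\le D_*\le e^{N/4}$ for an absolute $\beta>0$. We divide $S$ into three classes and show that each misses $\ker\calA$, except with probability $e^{-cN}$.

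\emph{Class 1: $D(X)<D_*$.} This is Proposition \ref{pro:structure}.

For the other $X$, put $I_X(\Theta)=\int_{D_*}^\Theta\phi_X$. By Lemma \ref{lem:lcd} with $b=1$, and by \eqref{eq:esseen},
\begin{equation}\label{eq:good}
Q(X,1/\Theta)\le C/\Theta\qquad\text{whenever }\Theta\ge D_*\text{ and }I_X(\Theta)\le1.
\end{equation}

\emph{Class 2: $D(X)\ge D_*$ and $I_X(e^{N/4})>1$.}
Let $\Theta(X)\le e^{N/4}$ be the first point where $I_X$ equals $1$. Split the class into at most $N$ sets
\[
S'=\{X:\Theta\le\Theta(X)<2\Theta\},\qquad\Theta\in\{D_*,2D_*,4D_*,\dots\}.
\]
Take $X\in S'$, and any $X'$ with $\nF{X'-X}\le1/(2\Theta)$. If $D_*\le s\le\Theta(X)$ and $\theta=\lceil s\rceil$, then $\nF{sX-\theta X'}\le3$. Since $|\cos\pi x|\le f(x)$, Lemma \ref{lem:psi}(3) gives
\[
\phi_X(s)=\prod_{i,j}|\cos\pi sX^{(i,j)}|\le\psi(sX)\le C\psi(\theta X')^{0.9}.
\]
Integrate over $s$. The sum in Proposition \ref{pro:large}, evaluated at $X'$, is therefore at least $1/C\ge1/N$.

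Now take a maximal subset of $S'$ with pairwise distances greater than $1/\Theta$. The balls of radius $1/(2\Theta)$ around its points are disjoint. Each contains $Y$ with probability at least $(c/\Theta)^d$, by Proposition \ref{pro:model}. So Proposition \ref{pro:large} gives
\[
\calN(S',1/\Theta)\le(C\Theta)^de^{-MN}.
\]
By \eqref{eq:good}, Lemma \ref{lem:net}(2) and $m=d$,
\[
\bbP[\calE,\ S'\cap\ker\calA\neq\emptyset]\le(C\Theta)^de^{-MN}(C/\Theta)^d\le C^Ne^{-MN}.
\]
Here $C$ does not depend on $M$. Choose $M=1+\log C$, and then $n_0$ so large that $k\ge k_0$. Class 2 contributes at most $Ne^{-N}$.

\emph{Class 3: $D(X)\ge D_*$ and $I_X(e^{N/4})\le1$.}
This is a deterministic set. By \eqref{eq:good}, each of its points satisfies $\bbP[\ip{A_1,X}=0]\le Ce^{-N/4}$. We count components by B\'ezout's theorem, in the spirit of Heintz and Schnorr \cite{HS}.

Let $V$ be the irreducible cone of complex matrices of rank at most $k$. Let $H_j$ be the complex hyperplane $\ip{A_j,X}=0$. Put $\calV_0=\{V\}$. Let $\calV_j$ consist of the irreducible components of $U\cap H_j$, over all $U\in\calV_{j-1}$ with $U\not\subset H_j$. The members of $\calV_j$ are cones of dimension $d-j$. For $j<d$ their degrees sum to at most $\deg V$, so there are at most $\deg V$ of them.

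No member of $\calV_d$ contains a nonzero point. Hence, if $X\in\ker\calA$ is in Class 3, there are $j\le d$ and $U\in\calV_{j-1}$ with $X\in U\subset H_j$. The family $\calV_{j-1}$ is independent of $A_j$. A fixed $U$ that contains a point of Class 3 lies in $H_j$ with probability at most $Ce^{-N/4}$. By Proposition \ref{pro:degree}, Class 3 contributes at most
\[
d\cdot\deg V\cdot Ce^{-N/4}\le CNe^{-0.03N}.\qedhere
\]
\end{proof}

\section{Conclusions}

Random sign matrices recover all large real matrices of rank $r$ stably from exactly as many measurements as generic matrices do. At this exact count we bounded the amplification only for $r\le cn_1$. For larger ranks we proved only that it is finite. We also do not know whether the constant in Corollary \ref{cor:all} can be removed for every subgaussian distribution.

Theorem \ref{thm:sign} is false for the other two measurement models of \cite{LLB}. If the $a_j$ are sign vectors, the matrices $a_ja_j^T$ never distinguish $e_1e_1^T$ from $e_2e_2^T$. For $A_j=a_jb_j^T$ with independent sign vectors in $\bbR^n$, take $m=2n>d_1$. Each vector $e_{2i-1}-e_{2i}$ is orthogonal to more than $n$ of the $a_j$ with probability at least $1/4$, independently over $i$. So with high probability one of them, say $u$, has this property. If $v\neq0$ is orthogonal to the $b_j$ at the remaining indices, then $uv^T\in\ker\calA$. The exact sample complexity of this model remains open.

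\appendix

\section{Proofs of Covering Number Bounds}\label{app:cover}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:lattice}
For every $\gamma>0$ there is $c_\gamma>0$ such that, for $1\le d\le N$ and $\ell=\log(eN/d)$, each ball of radius $c_\gamma\sqrt{d/\ell}$ contains at most $e^{\gamma d}$ points of $\bbZ^N$.
\end{lemma}
\begin{proof}
Put $a=4c_\gamma^2\le1$ and $q=ad/\ell$. The difference of two lattice points in the ball has squared norm at most $q$, and hence $\ell_1$ norm at most $q$. There are at most $\binom{2N+\lfloor q\rfloor}{\lfloor q\rfloor}\le(3eN/q)^q$ such vectors. The logarithm of this bound is at most $a(2+\log(3/a))d$, which is at most $\gamma d$ for small $a$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $Z$ have independent entries, equal to $0$ with probability $3/4$ and to $\pm1$ with probability $1/8$ each. Then:
\begin{enumerate}
\item $\psi(X)=\bbE\,e^{2\pi i\ip{Z,X}}$;
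\item $\psi(X)\ge\exp(-\pi^2\dist(X,\bbZ^N)^2)$;
\item $\psi(X)\le C\psi(X')^{0.9}$ whenever $\nF{X-X'}\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is immediate. Part 2 follows from $f(x)=1-\frac12\sin^2\pi x\ge\exp(-\sin^2\pi x)$. The function $g=-\log f$ is nonnegative with bounded second derivative. So $(g')^2\le Cg$, and $\sqrt g$ is Lipschitz. Hence $\sqrt{-\log\psi}$ is $C$-Lipschitz in the Frobenius norm. This gives $-\log\psi(X')\le-\frac1{0.9}\log\psi(X)+C$, which is part 3.
\end{proof}

We also use two Gaussian estimates. Let $g$ be standard Gaussian in $\bbR^p$, let $\mathcal B$ be a symmetric convex body, and let $0<s\le1$. Shifting and scaling the density gives
\begin{equation}\label{eq:shift}
\bbP[g\in x+s\mathcal B]\ge e^{-\nt x^2/2}s^p\,\bbP[g\in\mathcal B].
\end{equation}
Next, let $u,v$ be independent standard Gaussian vectors. Integrating first over $v$ gives
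\begin{equation}\label{eq:bilinear}
\bigl|\bbE\,e^{i(x^Tu+y^Tv+u^TBv)}\bigr|\le\bbE\,e^{-\nt{B^Tu+y}^2/2}\le\prod_j\bigl(1+s_j(B)^2\bigr)^{-1/2}.
\end{equation}

\subsection{Proof of Proposition \ref{pro:model}}
By rotation invariance, assume that $X$ vanishes outside its first $k$ rows, which form the block $X_1$. Let $G_1$ be the first $k$ rows of $G/\sqrt{n_1}$, and $G_2$ the others. Let $H_1=H/\sqrt{kn_2}$. Consider the events
\[
\nt{G_1-I}\le\tfrac12,\qquad\nt{G_2}\le\rho/6,\qquad\nF{H_1-G_1^{-1}X_1}\le\rho/3.
\]
Together they imply $\nF{H_1}\le3$ and $\nF{Y-X}\le\rho$. Each of $\nt{G_1}\le4$, $\nt{G_2}\le4$ and $\nF{H_1}\le2$ has probability at least $1/2$. By \eqref{eq:shift}, the three events have successive conditional probabilities at least $c^{kn_1}$, $(c\rho)^{k(n_1-k)}$ and $(c\rho)^{kn_2}$. This proves the first claim.

It follows that a $(\rho/2)$-separated subset of $\calM_k$ in the unit ball has at most $(C/\rho)^{d_k}$ points. Given a $\rho$-separated subset of $S_k$, multiply it by each of the numbers $1,1-\rho,1-2\rho,\dots$ that is at least $1/2$. The union is $(\rho/2)$-separated and at least $1/(2\rho)$ times as large. This proves the second claim.\qed

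\subsection{Proof of Proposition \ref{pro:small}}
Let $p=n_1+n_2-k$, so that $d_k=kp$. A \emph{patch} is a map
\[
F(u,v)=F_0+F_1(u,v)+a\,Ouv^T,\qquad(u,v)\in\bbR^{n_1-k}\times\bbR^{n_2}=\bbR^p.
\]
Here $F_0$ is a fixed matrix, $F_1$ is linear with norm at most $3$, $O\in\bbR^{n_1\times(n_1-k)}$ has orthonormal columns, and $\kappa\le a\le1$. Let $\mathcal B_p$ be the unit ball of $\bbR^p$. Every patch is $C$-Lipschitz on $8\mathcal B_p$.

\begin{lemma}\label{lem:patch}
For $0<\rho\le1$, there are at most $C^{d_k}\log(2/\rho)\,\rho^{p-d_k}$ patches such that every point of $\Sigma_\kappa(X_0)$ is within $\rho$ of one of the sets $F(7\mathcal B_p)$.
\end{lemma}

\begin{proof}
It suffices to obtain distance $C\rho$.

\emph{Charts.} The $n_1\times k$ matrices with orthonormal columns have a $1/2$-net in the spectral norm of size at most $5^{kn_1}$. Complete each net point $O_1$ to an orthogonal matrix $[O_1,O_2]$. If $\nt{O'-O_1}\le1/2$, then $O'$ has the same range as $O_1+O_2T$, where $T=O_2^TO'(O_1^TO')^{-1}$ satisfies $\nt T\le1$. So we may fix $[O_1,O_2]$ and consider only matrices
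\[
X=(O_1+O_2T)(P+\eta V),\qquad P=O_1^TX_0,\qquad\nt T\le1.
\]
Let $P'=O_2^TX_0$. The bound $\nF{X-X_0}\le\eta$ gives $\nF V\le1$ and $\nF{TP-P'}\le2\eta$. After rotating the columns of $O_1$, we have $P=\diag(s_1,\dots,s_k)O_3^T$, where $O_3$ has orthonormal columns and $0\le s_k\le s_k(X_0)$.

Let $T_0$ minimize $\nF{TP-P'}$ subject to $\nt T\le1$. Put $E_0=T_0P-P'$, so that $\nF{E_0}\le2\eta$. Set $a_i=\min\{1,\eta/s_i\}$ and $b_i=\min\{1,s_i/\eta\}$, and write $T=T_0+U\diag(a)$. Then
\begin{equation}\label{eq:chart}
\frac{X-X_0}\eta=O_1V+O_2\Bigl(T_0V+U\diag(a)V+U\diag(b)O_3^T+\frac{E_0}\eta\Bigr).
\end{equation}
We have $\nt{U\diag(a)}\le2$ and $\nF{U\diag(b)}\le4$. Since $\max\{a_i,b_i\}=1$ for every $i$, it follows that $\nt U\le6$. Also $a_k\ge\kappa$.

\emph{Scales.} For fixed $(U,V)$, the right side of \eqref{eq:chart} depends on $\eta$ only through the $2k+1$ numbers $a_i$, $b_i$ and $\nF{E_0}/\eta$. Put $\delta=\rho/\sqrt k$. As $\eta$ runs over the powers of two that occur, each of these numbers is monotone and takes at most $C\log(2/\delta)$ values in $[\delta,2]$. So the values of $\eta$ fall into at most $Ck\log(2/\delta)$ groups, on each of which every number is either constant or less than $\delta$. Replace $\eta$ by a fixed member of its group. This changes \eqref{eq:chart} by at most $13\rho$. For the new values we still have $a_k\ge\kappa$ and $\nF{U\diag(b)}\le10$.

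\emph{Nets.} Now \eqref{eq:chart} is $C$-Lipschitz in $(U,V)$ for the norm $\nt U+\nF{U\diag(b)}+\nF V$, on balls of bounded radius. Let $u$ be the last column of $U$ and $v^T$ the last row of $V$. Then $(u,v)\in7\mathcal B_p$. The other $d_k-p$ coordinates lie in a ball of radius $17$ for this norm, which has a $\rho$-net of size $(C/\rho)^{d_k-p}$. Freezing them at a net point turns \eqref{eq:chart} into a patch with $a=a_k$ and $O=O_2$.
\end{proof}

Part 1 of Proposition \ref{pro:small} follows by covering $7\mathcal B_p$, because $\log(2/\rho)\le N+1\le C^{d_k}$.

For part 2, fix a patch $F$ and let $g\sim N(0,I_p/p)$. We claim that
\begin{equation}\label{eq:equi}
\bbE\,\psi(\theta F(g))\le e^{-N/20}+\bigl(N^2/(\kappa\theta)\bigr)^{n_1/8}.
\end{equation}
Let $Z$ be as in Lemma \ref{lem:psi}. A vector in a given $j$-dimensional subspace is determined by some $j$ of its coordinates. So a row of $Z$ lies in that subspace with probability at most $(3/4)^{n_2-j}$, as observed by Odlyzko \cite{Odl}. If $\rank Z<n_1/2$, then some $\lfloor n_1/2\rfloor$ rows span all the others. Hence
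\[
\bbP[\rank Z<n_1/2]\le2^{n_1}(3/4)^{N/4}\le e^{-N/20}.
\]

Suppose that $\rank Z\ge n_1/2$. The product of the nonzero eigenvalues of $ZZ^T$ is a positive integer, and each of them is at most $N$. So at least half of them are at least $1/N$. By interlacing, $O^TZ$ has at least $n_1/4-k\ge n_1/8$ singular values that are at least $N^{-1/2}$. Apply \eqref{eq:bilinear} with $B=2\pi\theta a\,O^TZ/p$. Since $p\le N$, we get
\[
\bigl|\bbE_g\,e^{2\pi i\theta\ip{Z,F(g)}}\bigr|\le\bigl(N^2/(\kappa\theta)\bigr)^{n_1/8}.
\]
Averaging over $Z$ proves \eqref{eq:equi}.

Apply Lemma \ref{lem:patch} with $\rho=c\alpha/\theta$. For each patch, take a maximal $\rho$-separated set of points $z\in7\mathcal B_p$ with $\dist(\theta F(z),\bbZ^N)\le2\alpha$. For small $c$, the balls of radius $\alpha/\theta$ around all the points $F(z)$ cover $\Sigma'$. For a fixed patch, the open balls of radius $\rho/2$ around the chosen $z$ are disjoint. Each contains $g$ with probability at least $(c\rho)^p$, by \eqref{eq:shift}. On each of them $\psi(\theta F)\ge e^{-9\pi^2\alpha^2}$, by Lemma \ref{lem:psi}(2). So one patch contributes at most $(C/\rho)^pe^{9\pi^2\alpha^2}\,\bbE\psi(\theta F(g))$ points. Multiplying by the number of patches proves part 2.\qed

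\subsection{Proof of Proposition \ref{pro:large}}
Let $J=\bbZ\cap[e^{\beta N},2e^{N/4}]$. Choose an integer $h\ge1/\beta$ with $\int_0^1f^h\le e^{-M-3}$, and an integer $q\ge200(M+1)$. Put $\Gamma=e^{N/(2h)}$, so that every $\theta\in J$ is at least $\Gamma$. Since $N\ge k_0^2$, we may assume that $N$ is large in terms of $M$, $h$ and $q$.

The matrix $Y$ is a sum of $k$ independent matrices of rank one. By \eqref{eq:bilinear}, if some entry of $Z$ has absolute value at least $\Gamma$, then for large $k_0$,
\begin{equation}\label{eq:fourier}
\bigl|\bbE\,e^{2\pi i\ip{Z,Y}}\bigr|\le(N/\Gamma)^k\le\min\bigl\{e^{-(M+3)N},(3/4)^{qN}\bigr\}.
\end{equation}

\emph{No single term is large.} The function $\psi^h$ is a trigonometric polynomial with nonnegative coefficients that sum to one. Its constant term is $(\int_0^1f^h)^N$. By \eqref{eq:fourier}, $\bbE\psi(\theta Y)^h\le2e^{-(M+3)N}$ for each $\theta\in J$. Markov's inequality and a union bound show that
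\begin{equation}\label{eq:nopeak}
\psi(\theta Y)\le e^{-N/h}\qquad\text{for all }\theta\in J,
\end{equation}
except with probability $\frac12e^{-MN}$.

\emph{Well separated terms are nearly independent.} Call $(\theta_1,\dots,\theta_j)\in J^j$ \emph{dissociated} if $|\sum_l\epsilon_l\theta_l|\ge\Gamma$ for every nonzero $\epsilon\in\{-1,0,1\}^j$. Let $Z_1,\dots,Z_q$ be independent copies of $Z$ from Lemma \ref{lem:psi}. For a dissociated $q$-tuple, either all the $Z_l$ vanish, or $\sum_l\theta_lZ_l$ has an entry of absolute value at least $\Gamma$. By Lemma \ref{lem:psi}(1) and \eqref{eq:fourier}, $\bbE\prod_l\psi(\theta_lY)\le2(3/4)^{qN}$. By Jensen's inequality, the sum
\[
\Pi=\sum_{(\theta_1,\dots,\theta_q)\text{ dissociated}}\ \prod_{l=1}^q\psi(\theta_lY)^{0.9}
\]
satisfies $\bbE\,\Pi\le2\bigl(2e^{N/4}(3/4)^{0.9N}\bigr)^q$.

Suppose that \eqref{eq:nopeak} holds and $\sum_{\theta\in J}\psi(\theta Y)^{0.9}\ge1/N$. A dissociated tuple of length less than $q$ stays dissociated when we append $\theta\in J$, for all but $3^{q+1}\Gamma$ values of $\theta$. These values contribute at most $3^{q+1}\Gamma e^{-0.9N/h}\le1/(2N)$ to the sum. Summing over one coordinate at a time gives $\Pi\ge(2N)^{-q}$. By Markov's inequality and $0.9\log(4/3)>0.258$, this has probability at most
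\[
2\bigl(4Ne^{N/4}(3/4)^{0.9N}\bigr)^q\le2e^{-qN/200}\le\tfrac12e^{-MN}.
\]
Adding the two probabilities completes the proof.\qed

\subsection{Proof of Proposition \ref{pro:degree}}
The case $k=n_1$ is trivial. Otherwise let $a=n_1-k$ and $b=n_2-k$. By the classical formula \cite[Example 19.10]{Har}, the degree is
\[
\prod_{i=0}^{a-1}\frac{(n_2+i)!\,i!}{(k+i)!\,(b+i)!}=\prod_{i=1}^a\prod_{j=1}^b\Bigl(1+\frac k{i+j-1}\Bigr).
\]
The function $\log(1+k/(x+y))$ is convex, so its value at the center of a unit square is at most its integral over the square. Hence the logarithm of the degree is at most
\[
I(a,b,k)=\int_0^a\!\!\int_0^b\!\!\int_0^k\frac{dz\,dy\,dx}{x+y+z}.
\]
In logarithmic coordinates the integrand is $e^{x+y+z}/(e^x+e^y+e^z)$, which is log-concave. Marginals of log-concave functions are log-concave \cite{Pre}. So $I$ is a symmetric log-concave function of $(\log a,\log b,\log k)$. For a fixed product $abk$, it is therefore largest when its arguments are equal. By homogeneity,
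\[
I(a,b,k)\le(abk)^{2/3}I(1,1,1),\qquad I(1,1,1)=\tfrac92\log3-6\log2<0.785.
\]
Finally, $abk\le\frac4{27}(\sqrt{ab}+k)^3\le\frac4{27}N^{3/2}$, because $N=(a+k)(b+k)$. Since $(4/27)^{2/3}<0.28$, we obtain $I(a,b,k)<0.22N$.\qed

\section{Proofs of Concentration Inequalities}\label{app:conc}

\begin{proof}[Proof of Lemma \ref{lem:lcd}]
Let $\zeta=|\xi-\xi'|/2$, where $\xi'$ is an independent copy of $\xi$. Then $\bbE\zeta^2=1/2$ and $\bbE\zeta^4\le C$. By the Paley--Zygmund and Markov inequalities, $\bbP[1/2\le\zeta\le b]\ge p_0$ for some $b\ge1$ and $p_0>0$ that depend only on $K$. For signs, take $b=1$ and $p_0=1/2$. Let $b_0=p_0^{-1/2}$. For real $x$,
\[
|\bbE e^{i\pi x\xi}|^2=\bbE\cos(2\pi x\zeta)\le1-8\,\bbE\dist(x\zeta,\bbZ)^2.
\]
Hence $\phi_X(s)\le\exp(-4\,\bbE\dist(s\zeta X,\bbZ^N)^2)$. If $2L\le s<D(X)/b$ and $1/2\le\zeta\le b$, then $L\le s\zeta<D(X)$. So $\phi_X(s)\le(s/2)^{-4}$ on this range, and $\int_0^{D(X)/b}\phi_X\le3L$. For $\rho\ge1/D(X)$, inequality \eqref{eq:esseen} gives $Q(X,\rho)\le Q(X,b\rho)\le CL\rho$.
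\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
By the Paley--Zygmund inequality, $\bbP[|\ip{A_j,X}|\ge1/4]\ge c$. Part 1 follows from Chernoff's bound.

For part 2, fix a point of $S'$ in each ball of a minimal cover. On the event in question, one of these points $X'$ has $\nt{\calA(X')}\le s:=3W\rho$. Covering $[-js,js]$ by intervals of length $2\rho$ gives $\bbP[|\ip{A_1,X'}|\le js]\le2Bjs$ for integers $j\ge1$. Hence
\[
\bbE\,e^{-\ip{A_1,X'}^2/s^2}\le\sum_{j\ge1}2Bjs\,e^{-(j-1)^2}\le CBs.
\]
By independence and Markov's inequality, $\bbP[\nt{\calA(X')}\le s]\le(eCBs)^m$. A union bound completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ASH} E. Abbasi, F. Salehi and B. Hassibi, ``Universality in learning from linear measurements,'' arXiv:1906.08396, 2019.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
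\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan, ``Uniqueness conditions for low-rank matrix recovery,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 33, 2012.
\bibitem{Ess} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 5, 1966.
\bibitem{FSSZ} A. Ferber, A. Sah, M. Sawhney and Y. Zhu, ``Sparse recovery properties of discrete random matrices,'' arXiv:2203.06115, 2022.
\bibitem{Har} J. Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{HS} J. Heintz and C.-P. Schnorr, ``Testing polynomials which are easy to compute,'' in \emph{Proc. STOC}, 1980.
\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.
\bibitem{Kom} J. Koml\'os, ``On the determinant of $(0,1)$ matrices,'' \emph{Studia Sci. Math. Hungar.}, vol. 2, 1967.
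\bibitem{KZ} G. Kozma and O. Zeitouni, ``On common roots of random Bernoulli polynomials,'' arXiv:1109.2316, 2011.
\bibitem{LLB} Y. Li, K. Lee and Y. Bresler, ``Optimal sample complexity for stable matrix recovery,'' arXiv:1602.04396, 2016.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 2017.
\bibitem{Ng} H. Nguyen, ``On a condition number of random polynomial systems,'' arXiv:1403.4293, 2014.
\bibitem{Odl} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol. 47, 1988.
\bibitem{OT} S. Oymak and J. A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, vol. 7, 2018.
\bibitem{Pre} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
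\bibitem{RSB} E. Riegler, D. Stotz and H. B\"olcskei, ``Information-theoretic limits of matrix completion,'' in \emph{Proc. ISIT}, 2015.
\bibitem{RV} M. Rudelson and R. Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol. 218, 2008.
\bibitem{Tik} K. Tikhomirov, ``Singularity of random Bernoulli matrices,'' \emph{Ann. of Math.}, vol. 191, 2020.
\bibitem{Ver} R. Vershynin, ``Invertibility of symmetric random matrices,'' \emph{Random Structures Algorithms}, vol. 44, 2014.
\bibitem{Xu} Z. Xu, ``The minimal measurement number for low-rank matrices recovery,'' arXiv:1505.07204, 2015.
\end{thebibliography}

\end{document}
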